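# Annealing with an Optimal Worst-Case Guarantee for Quadratic Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quality of the $N$-class quantizer produced by annealing $G(q)+\beta D(q)$. For every convex quadratic $D$ that is invariant under relabelling the classes, we construct $G$ as a weighted sum of Gaussian isoperimetric profiles. Every run that moves uphill through local maxima then ends within a constant factor of the global maximum of $D$, whichever branches it takes. When at most three of the classes are annealed, the guaranteed factor tends to $2/\pi$ for $N=2$ and to $9N/(8\pi(N-1))$ for $N\ge3$ as the schedule is refined. These are the known limits for polynomial time algorithms (under $P\ne NP$ and the Unique Games Conjecture, respectively). For two classes, no other profile in a natural family has this guarantee, and entropy fails even along a smooth branch. For the information distortion of a nondegenerate joint distribution, the same $G$ retains a fixed fraction of the information of any quantizer whose class probabilities are bounded below.

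## 1 Introduction

Deterministic Annealing [2], Information Distortion [3] and the Information Bottleneck Method [4] all lead to problems of the form

$$\max_{q\in\Delta}\ G(q)+\beta D(q). \tag{1}$$

Here $\Delta$ is the set of stochastic maps $q(\nu|y)$ from a finite set $Y$ to a set $Y_N$ of $N$ classes. Both $G$ and $D$ are invariant under the group $S_N$ of relabellings, and $G$ is maximized by the uniform quantizer. Parker, Gedeon and Dimitrov [1] studied the bifurcations of (1) and gave an algorithm that follows local solutions as $\beta$ grows. The aim at $\beta=\infty$ is to maximize $D$, and a local analysis does not tell how close the algorithm comes. We ask what annealing can guarantee, and which $G$ gives the best guarantee.

Put $T=1/\beta$ and $F_T=D+TG$. The following description leaves the choice of branches open.

**Algorithm 1** *Let $q_0$ be the uniform quantizer and let $T_0>T_1>\dots>T_L=0$. For $k=1,\dots,L$ choose any $q_k\in\Delta$ subject to two conditions.*

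1. *Ascent: $F_{T_k}(q_k)\ge F_{T_k}(q_{k-1})$.*
2. *Stability: if $k<L$, then $q_k$ is a local maximizer of $F_{T_k}$.*

We call such a sequence a *stable run*. The algorithms of [1] produce one whenever their optimization step returns a local maximizer that is no worse than the previous quantizer. A stable run may switch branches, pass degenerate bifurcations, or jump at first order transitions.

Our main result concerns convex quadratic $D$, normalized so that $D(q_0)=0$. We construct $G$ so that every stable run on $\min(N,3)$ classes, with $L$ equal steps from the first bifurcation, satisfies

$$D(q_L)\ge\Big(1-\frac1L\Big)\alpha_N\max_\Delta D,\qquad \alpha_2=\frac2\pi,\quad \alpha_N=\frac{9N}{8\pi(N-1)}\quad(N\ge3).$$

The number of temperatures does not depend on the data. The constants $\alpha_N$ match the known hardness thresholds (section 3.1). For $N=2$ we prove that the guarantee determines the profile used in $G$, within a family that includes entropy (sections 3.3 and 3.4). We also treat the nonquadratic function $I(X;Y_N)$ of [1] (section 3.2). There we compare with quantizers whose classes are not too small, and we do not claim sharp constants.

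Earlier work on (1) describes bifurcations [1, 2], tracks solutions [5], or proves hardness [6]. Mobahi and Fisher [7] bound the end point of Gaussian continuation by a quantity that depends on the problem. We know of no published constant-factor worst-case guarantee for deterministic annealing. The constants $\alpha_N$ are not new: Nesterov [8] and Khot and Naor [9, 10] attain them by randomly rounding a semidefinite program. We use that program only to choose one weight for each $y$, and the quantizer is found by annealing.

Several ingredients come from elsewhere. The differential identity for our profile is that of Gaussian isoperimetry [14, 15]. The same profile drives the rounding diffusion of Eldan and Naor [16]. The duality between Gaussian smoothing and regularization appears in [17]. Accumulating gain from a uniform bound on the Hessian is in the spirit of Subag's algorithm for spin glasses [18].

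## 2 The cost functions

Logarithms are natural. We write $q_y=(q(\nu|y))_\nu$, and $\mathbf 1^\perp$ for the vectors in $\mathbb R^N$ with zero sum. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.1 The distortion function $D(q)$

The representation of $S_N$ on $\mathbf 1^\perp$ is nontrivial and absolutely irreducible. Hence every $S_N$-invariant convex quadratic on $\Delta$ with $D(q_0)=0$ can be written as

$$D(q)=\frac12\sum_{\nu}\Big|\sum_y\big(q(\nu|y)-\tfrac1N\big)a_y\Big|^2 \tag{2}$$

with $a_y\in\mathbb R^d$ and $d\le|Y|$. This is the objective of kernel clustering [9]. Points with $a_y=0$ do not affect (2), and we discard them.

The Information Distortion method maximizes $I(q):=I(X;Y_N)$ for a joint distribution $p(x,y)$ on finite sets. With it we associate the vectors

$$a_y(x)=\frac{p(x,y)-p(x)p(y)}{\sqrt{p(x)}}. \tag{3}$$

Their Gram matrix is $p(y)\big(p(y\to y')-p(y')\big)$, where $p(y\to y')$ is the Markov chain of [1, Theorem 3]. For these vectors $2D(q)=\sum_\nu\operatorname{Var}p(\nu|X)$. If $p_\nu$ are the class probabilities, then

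$$2D(q)\le I(q)\le \frac{2D(q)}{\min_\nu p_\nu}. \tag{4}$$

The left side follows from Pinsker's inequality and the bound $\|v\|_1^2\ge2\|v\|_2^2$ on $\mathbf 1^\perp$. The right side follows from $KL\le\chi^2$.

### 2.2 The function $G(q)$

The usual choice is $G=H(Y_N|Y)$, which sums the entropies of the $q_y$ with weights $p(y)$. We replace both the entropy and the weights.

Let $Z_1,\dots,Z_N$ be independent standard normal variables. For $h\in\mathbb R^N$ and a probability vector $v$, define

$$\psi(h)=E\max_\nu(h_\nu+Z_\nu),\qquad g(v)=\inf_h\big(\psi(h)-h\cdot v\big),\qquad \mu_N=\psi(0).$$

We call $g$ the *Gaussian profile*. For $N=2$ it equals $\sqrt2\,\varphi(\Phi^{-1}(v_1))$. We have $\mu_2^2=1/\pi$ and $\mu_3^2=9/(4\pi)$.

**Lemma 2** *The function $g$ is concave and $S_N$-invariant, with $0\le g\le\mu_N$ and maximum $\mu_N$ at the uniform vector. Its slope from a boundary point of the simplex toward an interior point is $+\infty$. Each interior $v$ equals $\nabla\psi(h)$ for a unique $h\in\mathbf 1^\perp$. The matrix $\Psi=\nabla^2\psi(h)$ annihilates $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$, and*

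$$\nabla^2g(v)=-\Psi^{-1}\ \text{ on }\mathbf 1^\perp,\qquad g(v)=\operatorname{tr}\Psi. \tag{5}$$

*Proof.* Concavity and invariance are immediate. The bounds follow from $\psi(h)\ge\max_\nu h_\nu$ and from the choice $h=0$. Say that $\nu$ *wins* if it maximizes $h_\nu+Z_\nu$. Then

$$\partial_\nu\psi(h)=P(\nu\text{ wins})=\int\varphi(t-h_\nu)\prod_{\nu'\ne\nu}\Phi(t-h_{\nu'})\,dt .$$

So $\Psi$ has negative off-diagonal entries and zero row sums, which makes it positive definite on $\mathbf 1^\perp$. The same formula gives

$$\Psi_{\nu\nu}=E[Z_\nu;\ \nu\text{ wins}]. \tag{6}$$

For interior $v$, the function $\psi(h)-h\cdot v$ is strictly convex and coercive on $\mathbf 1^\perp$. Its minimizer solves $\nabla\psi(h)=v$, and it is $h=0$ when $v$ is uniform. Thus $\nabla g=-h$ and $\nabla^2g=-\Psi^{-1}$. Moreover $g(v)=\psi(h)-h\cdot\nabla\psi(h)$ is the expected value of the winner's $Z_\nu$, which is $\operatorname{tr}\Psi$ by (6).

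Since $\nabla\psi$ takes only interior values, $g$ has no supergradient at a boundary point. The slope there is infinite by [20, Theorem 23.3]. ∎

To choose the weights, solve the concave problem

$$s=\max\Big\{\sum_y\sqrt{a_y^TMa_y}\ :\ M\succeq0,\ \operatorname{tr}M=1\Big\}, \tag{7}$$

which is a form of the semidefinite program in [8]. Fix a maximizer $M$ and set

$$\sigma_y=\sqrt{a_y^TMa_y},\qquad G(q)=\sum_y\sigma_y\,g(q_y). \tag{8}$$

Every $\sigma_y$ is positive, because the square root has infinite slope at zero.

**Lemma 3** *For $D$ as in (2), $\ \max_\Delta D\le\frac12(1-\frac1N)s^2$.*

*Proof.* Suppose $D(q)>0$. Let $c$ be the matrix with columns $c_\nu=\sum_y(q(\nu|y)-\frac1N)a_y$, so that $|c|^2=2D(q)$ in the Frobenius norm. Then

$$|c|^2=\sum_y\big(q_y-\tfrac1N\mathbf 1\big)\cdot c^Ta_y\le\sqrt{1-\tfrac1N}\ \sum_y|c^Ta_y|\le\sqrt{1-\tfrac1N}\ |c|\,s ,$$

since $cc^T/|c|^2$ is feasible in (7). ∎

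These weights postpone the first bifurcation as long as possible. Indeed, with weights $w_y$ the uniform quantizer loses stability at

$$T=\frac{\mu_N}{N-1}\,\lambda_{\max}\Big(\sum_y a_ya_y^T/w_y\Big).$$

If $\sum_yw_y=s$, the eigenvalue is at least $\sum_y\sigma_y^2/w_y\ge s$. The optimality condition for (7) is $\sum_ya_ya_y^T/\sigma_y\preceq s\,\mathrm{Id}$, so $w=\sigma$ gives equality. A similar eigenvalue optimization was used for Max-Cut in [19]. The first bifurcation for (2), (8) is therefore at

$$T^*=\frac{s\mu_N}{N-1}.$$

## 3 The quality of a stable run

Two facts drive the analysis. The first is a consequence of ascent. Put

$$\Lambda_k=G(q_0)-G(q_k)\ge0,\qquad U_k=F_{T_k}(q_k)-F_{T_k}(q_0)=D(q_k)-T_k\Lambda_k .$$

Then $U_0=0$ and $U_L=D(q_L)$, and the ascent condition reads

$$U_{k+1}\ge U_k+(T_k-T_{k+1})\Lambda_k. \tag{9}$$

The second is a consequence of stability, and it will show that $\Lambda_k$ is large. Let $\Psi_y$ be the matrix of Lemma 2 at $q_y$.

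**Lemma 4** *Let $D$ be Lipschitz on $\Delta$ and smooth in its interior, let $G$ be given by (8), and let $q$ be a local maximizer of $F_T$ with $T>0$. Then $q$ is interior. Suppose that vectors $b_y\in\mathbb R^N$ and a number $C$ satisfy*

$$D''(q)[u,u]\ge2\sum_yb_y\cdot u_y-C\qquad\text{whenever all }u_y\in\mathbf 1^\perp.$$

*Then $\sum_yb_y^T\Psi_yb_y/\sigma_y\le TC$.*

*Proof.* At a boundary point, moving toward $q_0$ increases $G$ at an infinite rate. So $q$ is interior, and by (5)

$$D''(q)[u,u]\le T\sum_y\sigma_y\,u_y^T\Psi_y^{-1}u_y .$$

Take $u_y=\Psi_yb_y/(T\sigma_y)$ and combine the two inequalities. ∎

### 3.1 Quadratic distortion

**Theorem 5** *Let $D$ and $G$ be given by (2) and (8), and let $T_k=(1-k/L)T^*$. Every stable run satisfies*

$$F_{T_k}(q_k)-F_{T_k}(q_0)\ge\Big(1-\frac1k\Big)\frac{N-1}2\,(T^*-T_k)^2\qquad(1\le k\le L). \tag{10}$$

*In particular,*

$$D(q_L)\ge\Big(1-\frac1L\Big)\frac{s^2\mu_N^2}{2(N-1)}\ge\Big(1-\frac1L\Big)\frac{N\mu_N^2}{(N-1)^2}\,\max_\Delta D .$$

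*Proof.* Let $q$ be a local maximizer at $T>0$. For every $d\times N$ matrix $c$,

$$D''[u,u]=\Big|\sum_ya_yu_y^T\Big|^2\ge2\sum_y(c^Ta_y)\cdot u_y-|c|^2 .$$

Lemma 4 gives

$$\sum_y\frac{a_y^Tc\,\Psi_y\,c^Ta_y}{\sigma_y}\le T|c|^2. \tag{11}$$

Take $c=M^{1/2}e\,v^T$, and sum over $e$ in an orthonormal basis of $\mathbb R^d$ and $v$ in an orthonormal basis of $\mathbf 1^\perp$. The left side sums to $\sum_y\sigma_y\operatorname{tr}\Psi_y$, which equals $G(q)$ by (5). The right side sums to $(N-1)T$. Thus every local maximizer obeys

$$G(q)\le(N-1)T. \tag{12}$$

Since $G(q_0)=s\mu_N=(N-1)T^*$, we obtain $\Lambda_j\ge(N-1)T^*j/L$ for $0\le j<L$. Summing (9) gives

$$U_k\ge(N-1)\Big(\frac{T^*}L\Big)^2\,\frac{k(k-1)}2,$$

which is (10). Setting $k=L$ and using Lemma 3 completes the proof. ∎

Quadratic growth in $T^*-T$ is the familiar local behavior at a supercritical pitchfork. By (10), it persists as a lower bound through all later bifurcations.

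For $N>3$ the best guarantee comes from annealing only three classes.

**Corollary 6** *Let $D$ be given by (2). Apply Theorem 5 with $\min(N,3)$ classes, leaving any others empty. Every stable run satisfies*

$$D(q_L)\ge\Big(1-\frac1L\Big)\alpha_N\max_\Delta D,$$

*where the maximum is over all $N$-class quantizers.*

*Proof.* The case $N=2$ is Theorem 5. Let $N\ge3$. On quantizers that use three classes, (2) exceeds its three-class version by $\frac12(\frac13-\frac1N)|\sum_ya_y|^2\ge0$. Theorem 5 therefore gives $D(q_L)\ge(1-\frac1L)\,9s^2/(16\pi)$. Now apply Lemma 3 with $N$ classes. ∎

Since $D$ is convex, $q_L$ can be made deterministic, one $y$ at a time, without lowering $D$.

The following results show that $\alpha_N$ is the best constant available in polynomial time.

- For $N=2$, approximating $\max D$ within $2/\pi+\varepsilon$ is NP-hard for every $\varepsilon>0$ [11, Theorem 1.3].
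- Let $C_N$ be the largest sum of the squared norms of the Gaussian first moments of the cells of an $N$-part partition of Euclidean space. Under the Unique Games Conjecture, no polynomial time algorithm has a ratio above $C_N/(1-1/N)$ [10, Theorem 1.1].
- One has $C_3=9/(8\pi)$ [9], and the recent preprint [12] proves that $C_N=9/(8\pi)$ for all $N\ge3$.

A proof of the Unique Games Conjecture has also been announced; see [13]. None of our proofs depends on these results.

### 3.2 Information distortion

One way to treat $I(X;Y_N)$ is to anneal the associated quadratic.

**Corollary 7** *Let $N=2$ and apply Theorem 5 to the vectors (3). For every stable run and every quantizer $q'$ with two equally likely classes,*

$$I(q_L)\ge\Big(1-\frac1L\Big)\frac{I(q')}{\pi\ln2},\qquad\text{where }\ \frac1{\pi\ln 2}=0.459\ldots$$

*Proof.* The divergence of $(\frac{1+m}2,\frac{1-m}2)$ from the uniform vector is

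$$\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}\le m^2\ln2. \tag{13}$$

Hence $I(q')\le4\ln2\cdot D(q')$. By (4) and Theorem 5, $I(q_L)\ge2D(q_L)\ge(1-\frac1L)\frac4\pi D(q')$. ∎

The classes of $q_L$ need not be equally likely. We can also anneal $I$ itself, as in [1], with any number of classes. Call $p(x,y)$ *nondegenerate* if it is strictly positive and $p(\cdot|y)\ne p(\cdot)$ for every $y$.

**Theorem 8** *Let $p(x,y)$ be nondegenerate, let $G$ be built from the vectors (3), and let $F_T=I+TG$. Put $\tau=s\mu_N/(64(1+\ln N))$, and suppose that $T_k\in[\tau/2,\tau]$ for some $1\le k<L$. Then every stable run satisfies*

$$I(q_L)\ge\frac{s^2\mu_N^2}{512(1+\ln N)} .$$

*Consequently there is an absolute constant $c_0>0$ such that $I(q_L)\ge c_0\,\theta\,I(q')$ for every quantizer $q'$ whose class probabilities are all at least $\theta$.*

*Proof.* Put $B=4\sqrt{1+\ln N}$. We first prove the following substitute for (12), at every local maximizer $q$ with $T>0$:

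$$G(q)\le T+B\sqrt{I(q)}. \tag{14}$$

Since $p(x,y)>0$, the function $I$ is Lipschitz on $\Delta$, so Lemma 4 applies. For a tangent vector $u$, let $\delta_\nu(x)=\sum_yp(x,y)u_{y\nu}$ and $\delta_\nu=\sum_x\delta_\nu(x)$. Then

$$I''[u,u]=\sum_{\nu,x}\frac{\big(\delta_\nu(x)-\delta_\nu\,p(x|\nu)\big)^2}{p(x,\nu)} .$$

Keep one value of $\nu$ and use $t^2/p\ge2tf-pf^2$. For any function $f$ of $x$ this gives

$$I''[u,u]\ge2\sum_yp(y)\big(E[f|y]-E[f|\nu]\big)u_{y\nu}-\sum_xp(x,\nu)f(x)^2. \tag{15}$$

Define $R(x)=M^{1/2}\big(e_x/\sqrt{p(x)}-\sqrt p\,\big)$, where $e_x$ is a coordinate vector and $\sqrt p=(\sqrt{p(x')})_{x'}$. Then $ER=0$ and $E|R|^2\le1$. Put $r_y=E[R|y]$ and $\bar r_\nu=E[R|\nu]$. We have $p(y)r_y=M^{1/2}a_y$, so $\sigma_y=p(y)|r_y|$.

Apply Lemma 4 to (15) for each coordinate $f$ of $R$ and each $\nu$, and add the results:

$$\sum_{y,\nu}p(y)(\Psi_y)_{\nu\nu}\frac{|r_y-\bar r_\nu|^2}{|r_y|}\le T .$$

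The fraction is at least $|r_y|-2|\bar r_\nu|$. By (5),

$$G(q)\le T+2\sum_\nu|\bar r_\nu|\sum_yp(y)(\Psi_y)_{\nu\nu}.$$

By (6), the inner sum is the integral of a standard normal variable over an event of probability $p_\nu$. It is therefore at most $p_\nu\sqrt{2\ln(1/p_\nu)}$. Also $p_\nu\bar r_\nu=E[(p(\nu|X)-p_\nu)R(X)]$. Hence

$$G(q)\le T+2\sqrt2\ E\Big[|R(X)|\sum_\nu\sqrt{\ln(1/p_\nu)}\ \big|p(\nu|X)-p_\nu\big|\Big].$$

The weighted Pinsker inequality of Bolley and Villani [21] states that, for probability vectors $v,v'$ and numbers $w_\nu\ge0$,

$$\sum_\nu w_\nu|v'_\nu-v_\nu|\le\Big(2\big(1+\ln\textstyle\sum_\nu v_\nu e^{w_\nu^2}\big)\,KL(v'\|v)\Big)^{1/2}.$$

With $v_\nu=p_\nu$ and $w_\nu^2=\ln(1/p_\nu)$, the sum inside the logarithm is $N$. The Cauchy–Schwarz inequality in $X$ now yields (14).

Let $\Gamma=G(q_0)=s\mu_N$, so that $\tau=\Gamma/(4B^2)$, and let $J=I(q_L)$. By (9), $0\le U_j\le J$ for all $j$. If $\Lambda_j>\Gamma/4$ for all $k\le j<L$, then (9) gives $J\ge T_k\Gamma/4\ge\Gamma^2/(32B^2)$.

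Otherwise $\Lambda_j\le\Gamma/4$ for some such $j$. Then $I(q_j)=U_j+T_j\Lambda_j\le J+\tau\Gamma/4$, and (14) gives

$$\tfrac34\Gamma\le\tau+B\sqrt{\tau\Gamma/4}+B\sqrt J\le\tfrac12\Gamma+B\sqrt J .$$

In both cases $J\ge\Gamma^2/(32B^2)$, which is the first assertion.

Finally, $I(q')\le s^2/\theta$ by (4) and Lemma 3. The ratio $\mu_N^2/(1+\ln N)$ is bounded below because $\mu_N^2\sim2\ln N$. ∎

### 3.3 Uniqueness of the profile for two classes

In this section and the next, $N=2$ and $m_y=q(1|y)-q(2|y)$. We double (2), which only rescales $T$, and allow other profiles:

$$D=\frac12\Big|\sum_ym_ya_y\Big|^2,\qquad G=\sum_y\sigma_y\,g(m_y).$$

The weights are still those of (8). Call $g$ *admissible* if it has the following properties:

- it is even and continuous on $[-1,1]$, with $g(\pm1)=0$;
- it is $C^2$ in the interior, and $-g''$ is positive and nondecreasing in $|m|$;
- $g'(m)\to-\infty$ as $m\to1$.

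Entropy and the Gaussian profile are both admissible. Runs use $L$ equal steps from the first bifurcation $T_0$.

**Theorem 9** *Let $g$ be admissible and not a multiple of the Gaussian profile. There is $\delta>0$ such that, for every sufficiently large $L$, some instance has a stable run with $D(q_L)\le(\frac2\pi-\delta)\max D$. The local maxima $q_1,\dots,q_{L-1}$ of this run are nondegenerate.*

We first describe the instances. Let $m(h)$ be the inverse function of $-g'$, and put $\kappa=m'$ and $\gamma(h)=g(m(h))$. Then $\kappa$ is even, positive, nonincreasing in $|h|$, and has integral $2$. Also $\gamma'=-h\kappa$.

Let $\xi_0,\xi_1,\dots$ be finitely many independent symmetric variables, each with finite support and variance one, where $\xi_0=\pm1$. Let $y=(\xi_0,\xi_1,\dots)$ and $a_y=p(y)\,y$. We have $E\sqrt{y^TMy}\le1$, with equality exactly when $y^TMy\equiv1$, and the projection on the coordinate $\xi_0$ gives equality. Therefore

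$$s=1,\qquad\sigma_y=p(y),\qquad\max D=\tfrac12,\qquad T_0=\kappa(0).$$

Consider the quantizer $m_y=m(h)$, where $h=\lambda\xi_k$ for some $k\ge1$ and $\lambda>0$. It is a nondegenerate local maximizer of $F_T$ provided that

$$E[h\,m(h)]=T\,Eh^2,\qquad E\kappa(h)<T. \tag{16}$$

Indeed, the first condition is stationarity. The Hessian is negative definite if $E[\kappa(h)yy^T]\prec T\,\mathrm{Id}$. This matrix is diagonal, with entries $E\kappa(h)$ and $E[h^2\kappa(h)]/Eh^2$. The latter is at most $T$, because $h^2\kappa(h)\le h\,m(h)$. Equality would force $\kappa(h)=\kappa(0)\ge T$ almost surely, contrary to (16).

The value of $F_T$ at this point is

$$V=T\,E\big[\gamma(h)+\tfrac12h\,m(h)\big].$$

*Proof of Theorem 9.* We use a separate coordinate $\xi_k$ at each temperature. We need symmetric variables $h_k$ that satisfy (16) at $T_k$ for $0<k<L$, together with the ascent condition

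$$V_{k+1}\ge V_k-(T_0/L)\,E\gamma(h_k). \tag{17}$$

Here $h_0=0$. The last quantizer will be $\operatorname{sign}\xi_L$, with $V_L=\frac12(E|\xi_L|)^2$.

Only finitely many expectations are involved for each $k$. By Richter's theorem [22], any law can be replaced by a finitely supported law with the same integrals of finitely many given integrable functions. Applying this to $|h_k|$ and $|\xi_L|$, we may work with densities.

For a fixed symmetric $\xi$ with positive density and variance one, let $V_\xi(T)$ be the maximum of $F_T$ over quantizers that depend only on $\xi$. For $0<T<T_0$ it is attained at $h=\lambda\xi$, where $\lambda$ solves $E[\xi\,m(\lambda\xi)]/\lambda=T$. The left side decreases continuously and strictly from $T_0$ to $0$. These maximizers satisfy the equality in (16). They also satisfy (17), because each is a global maximizer in the one variable $\xi$.

For a standard normal $\xi=Z$, integration by parts gives $E\kappa(h)=T$, and $V_Z(0)=1/\pi$. Write $\gamma_Z(T)$ for the corresponding value of $E\gamma(h)$. We shall perturb this Gaussian run.

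*Step 1: a bad ending.* Choose an even, continuous, compactly supported $u$ with

$$\int u=\int x^2u=0,\qquad\int|x|u=-1,\qquad u(0)=-1 .$$

For small $\varepsilon>0$, let $\xi^\varepsilon$ have density $\varphi+\varepsilon u$. Then

$$E\big[\xi^\varepsilon m(\lambda\xi^\varepsilon)-\lambda\kappa(\lambda\xi^\varepsilon)\big]=\varepsilon\int\big(x\,m(\lambda x)-\lambda\kappa(\lambda x)\big)u(x)\,dx .$$

As $\lambda\to\infty$, the integral tends to $-1-2u(0)=1$. So it is positive for all $\lambda\ge\lambda_1$, where $\lambda_1$ does not depend on $\varepsilon$.

Fix a positive $T'$ smaller than both $T_0/2$ and $E[Z\,m(\lambda_1Z)]/\lambda_1$. For small $\varepsilon$ and $0<T\le T'$, the maximizer for $\xi^\varepsilon$ has $\lambda>\lambda_1$, and hence satisfies both parts of (16). Evaluating the Gaussian maximizer under the perturbed density shows that $V_{\xi^\varepsilon}\ge V_Z-C\varepsilon$ on $[0,T_0]$, for some constant $C$. Also

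$$V_{\xi^\varepsilon}(0)=\tfrac12\big(\sqrt{2/\pi}-\varepsilon\big)^2 .$$

*Step 2: freedom to lose value.* The five functions $1,\ h^2,\ h\,m(h),\ \gamma,\ \kappa$ are linearly independent. To see this, note that $\gamma$ and $\kappa$ vanish at infinity while $h\,m(h)\sim|h|$. The only possible relation is therefore $\gamma=c\kappa$ with $c>0$. It would give $c\kappa'=-h\kappa$, so $\kappa$ would be Gaussian and $g$ would be a multiple of the Gaussian profile.

Hence there are bounded, even, compactly supported functions dual to these five. Adding a small combination of them to the density of the Gaussian $h$ changes $Eh^2$, $E[h\,m]$, $E\gamma$ and $E\kappa$ independently. The size of the permitted changes is uniform for $T\in[T',2T']$. Thus there is $\eta>0$ such that, for all such $T$ and all $z\in[0,\eta T']$, some law satisfies (16) with

$$V=V_Z(T)-z,\qquad E\gamma=\gamma_Z(T)+\eta. \tag{18}$$

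At any other $T\in(0,T_0)$ we can lower $E\kappa$ alone. This secures (16) with $V=V_Z(T)$ and $E\gamma=\gamma_Z(T)$.

*Step 3: the run.* Fix a small $\varepsilon$ with $C\varepsilon\le\eta T'/2$, and let $T_0/L\le T'/2$.

- For $T_k>2T'$, use the Gaussian values.
- For $T_k\in(T',2T']$, use (18). Start with $z=0$ and increase $z$ by $\eta T_0/L$ after each step.
- For $T_k\le T'$, use the maximizers for $\xi^\varepsilon$.

In the middle range, the extra $\eta$ in $E\gamma$ pays exactly for each increase of $z$, so (17) holds. On leaving that range, $z\ge\eta T'/2\ge C\varepsilon$, so (17) also holds at the switch to $\xi^\varepsilon$. The run ends with ratio $(\sqrt{2/\pi}-\varepsilon)^2$, and $\varepsilon$ does not depend on $L$. ∎

### 3.4 Maximum entropy

The runs of Theorem 9 jump between distant local maxima. For entropy, the loss already occurs along a single smooth branch.

**Theorem 10** *Let $N=2$ and let $g$ be the entropy.*

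*(a) With the weights (8), every stable run has ratio at least $\frac{4\ln2-1}3-\frac{2\ln2}L$, where $\frac{4\ln2-1}3=0.590\ldots$*

*(b) There is an instance with $\sigma_y=p(y)$, so that $G=H(Y_2|Y)$, in which a smooth branch of nondegenerate local maxima leaves $q_0$ at the first bifurcation, continues to $T=0$, and ends with $D<\frac2\pi\max D$.*

*Proof.* (a) Here $m(h)=\tanh h$, $\kappa=1-m^2$ and $T_0=s$. The arguments for Lemma 4 and (12) give $\sum_y\sigma_y(1-m_y^2)\le T$. By the series in (13) and Jensen's inequality,

$$\Lambda_k\ge s\sum_{j\ge1}\frac{(k/L)^j}{2j(2j-1)} .$$

As a function of $k/L\in[0,1]$, the series increases from $0$ to $\ln2$ and has integral $(4\ln2-1)/6$. Now sum (9) and use $\max D\le s^2/2$.

(b) Take the instance $y=(\xi_0,\xi)$ of section 3.3 and the branch $m_y=\tanh(\lambda\xi)$, $\lambda>0$. Along it, $T=E[\xi\tanh\lambda\xi]/\lambda$ decreases from $1$ to $0$, and the ratio tends to $(E|\xi|)^2$. By (16), we need a symmetric $\xi$ with finite support and variance one such that

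$$S(\lambda):=E\big[\xi\tanh\lambda\xi-\lambda\operatorname{sech}^2\lambda\xi\big]>0\ \text{ for all }\lambda>0,\qquad E|\xi|<\sqrt{2/\pi}. \tag{19}$$

*A density satisfying (19).* For $W\in C_c^\infty(0,\infty)$ and small $\varepsilon>0$, let $\xi$ have the density

$$\rho(x)=\varphi(x)\Big(c_\varepsilon-\varepsilon\int_0^{|x|}W''/\varphi\Big),$$

where $c_\varepsilon$ normalizes it. Then $\rho'+x\rho=-\varepsilon W''$ on $(0,\infty)$. For the odd functions $f$ below, integration by parts gives

$$E[\xi f(\xi)-f'(\xi)]=-2\varepsilon\int_0^\infty Wf'' .$$

The choice $f(x)=x$ shows that $E\xi^2=1$. The choice $f(x)=\tanh\lambda x$ gives $S=2\varepsilon S_W$, where

$$S_W(\lambda)=\int_0^\infty W(x)\,\lambda^2b(\lambda x)\,dx,\qquad b=-\tanh''>0 .$$

Finally, $f(x)=1-Ee^{-|Z|x}$ solves $xf-f'=x-\sqrt{2/\pi}$ for $x\ge0$. Its odd extension gives

$$E|\xi|-\sqrt{2/\pi}=2\varepsilon\int_0^\infty W\ell,\qquad\ell(x)=E\big[Z^2e^{-|Z|x}\big].$$

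We therefore seek $W$ with $S_W>0$ and $\int W\ell<0$. For $0<\operatorname{Re}\omega<2$,

$$\int_0^\infty x^\omega b\,dx=2^{2-\omega}(1-2^{2-\omega})\,\Gamma(\omega+1)\,\zeta(\omega-1),$$

$$\int_0^\infty x^\omega\ell\,dx=\pi^{-1/2}\,2^{(1-\omega)/2}\,\Gamma(\omega+1)\,\Gamma(1-\omega/2).$$

The first formula follows from $\operatorname{sech}^2x=4\sum_{j\ge1}(-1)^{j-1}je^{-2jx}$ and analytic continuation. Choose $\omega$ so that $\omega-1$ is a zero of the Riemann zeta function with real part $\frac12$. Then the first integral vanishes and the second does not.

Choose $w\in\mathbb C$ and $\delta>0$ with $\int\operatorname{Re}(wx^\omega)\ell=-2$ and $\delta\int x^{3/2}\ell=1$. Let $\chi\ge0$ be smooth, even, nonincreasing on $[0,\infty)$ and positive exactly on $(-1,1)$, with $\chi(0)=1$. Put

$$W_1=\operatorname{Re}(wx^\omega)\,\chi\Big(\frac{\ln x}A\Big),\qquad W_2=\delta x^{3/2}\,\chi\Big(\frac{\ln x}{A'}\Big).$$

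As $A'\to\infty$, $S_{W_2}(\lambda)$ increases to $c_1\lambda^{-1/2}$ for some $c_1>0$. Since $\int x^\omega b=0$ and $\chi$ is Lipschitz, the substitution $x\mapsto x/\lambda$ gives $S_{W_1}(\lambda)=O(\lambda^{-1/2}/A)$, uniformly in $\lambda$. Fix $A$ so large that $|S_{W_1}|\le\frac12c_1\lambda^{-1/2}$ and $\int W_1\ell<-1$.

For large $A'$, the inequality $S_{W_2}>|S_{W_1}|$ holds for all small $\lambda$, because $S_W=2\lambda^3\int xW+o(\lambda^3)$. It also holds for all large $\lambda$, because $b(x)\sim8e^{-2x}$ and the support of $W_2$ reaches closer to zero. Increasing $A'$ further gives it on the remaining compact range, by Dini's theorem. So $W=W_1+W_2$ has both required properties.

*Finite support.* Round $|\xi|$ up to a multiple of $1/j$, cap it at $j$, and multiply by $r_j\to1$ to restore variance one. Let $S_j$ be the resulting function in (19).

On $(0,1]$ we have $S_j/\lambda^3\to S/\lambda^3$ uniformly. Indeed, these are expectations of $(x\tanh\lambda x-\lambda x^2+\lambda\tanh^2\lambda x)/\lambda^3$, which extends continuously to $\lambda=0$ and is bounded by $x^2+x^4$.

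On $[1,\infty)$ we have $S_j(\lambda)\ge S(r_j\lambda)-o(1)$ uniformly. Here $x\tanh\lambda x$ is Lipschitz uniformly in $\lambda$, rounding up lowers $\operatorname{sech}^2$, the cap contributes $O(1/j)$, and $E[\lambda\operatorname{sech}^2\lambda\xi]\le2\sup\rho$.

Thus $S_j\ge-o(1)\min(\lambda^3,1)$. The variable $\pm1$ has $S(\lambda)=\tanh\lambda-\lambda\operatorname{sech}^2\lambda\ge c_2\min(\lambda^3,1)$ for some $c_2>0$. Mixing it in with a small fixed probability, and then taking $j$ large, gives (19). ∎

We have not estimated the gap in (b), which may be very small. Part (a) shows that the weights alone already give most of the optimal guarantee.

## 4 A numerical algorithm

Exact local maxima may be hard to compute, but the proof of Theorem 5 uses only (11), which can be enforced approximately. To do this we work with a codebook $c\in\mathbb R^{d\times N}$, $c\mathbf 1=0$, and the function

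$$f_T(c)=\sum_yE\max_\nu\big(c_\nu\cdot a_y+T\sigma_yZ_\nu\big)-\tfrac12|c|^2 .$$

For $T>0$, the quantizer attached to $c$ is $q_y=\nabla\psi\big(c^Ta_y/(T\sigma_y)\big)$.

**Algorithm 11** *Let $D$ be given by (2), and let $\varepsilon=1/L\le\frac15$. Work with $\min(N,3)$ classes. Put $\Theta=Cd^{3/2}\varepsilon^{-7/2}$, where $C$ is a sufficiently large absolute constant.*

1. *(2.2) Weights: find $M\succeq(\varepsilon/d)\,\mathrm{Id}$ with trace one and $\sum_y\sigma_y\ge(1-\varepsilon)s$. Rescale the $a_y$ so that $\sum_y\sigma_y=1$.*
2. *(3.1) Schedule: with $n=\min(N,3)$, put $T_k=(1-k/L)\,\mu_n/(n-1)$, and start at $c=0$.*
3. *(3.1) Branch switching: for $k=1,\dots,L-1$, while some unit vector $v$ with $v\mathbf 1=0$ has $f_{T_k}''(c)[v,v]>\varepsilon$, replace $c$ by the better of $c\pm\varepsilon v/\Theta$.*
4. *Assign each $y$ to a class that maximizes $c_\nu\cdot a_y$.*

**Theorem 12** *Algorithm 11 makes $O(d^3\varepsilon^{-10})$ moves and returns a deterministic quantizer with $D\ge(1-5\varepsilon)\,\alpha_N\max_\Delta D$.*

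*Proof.* Step 1 is achieved by mixing an approximate solution of (7) with $\mathrm{Id}/d$.

The function $f_T(c)$ is convex in $T$, and $\partial_Tf_T(c)=G(q)\le\mu_n$. Its Hessian is

$$f_T''(c)[v,v]=\sum_y\frac{a_y^Tv\,\Psi_y\,v^Ta_y}{T\sigma_y}-|v|^2 .$$

When the loop at $T_k$ stops, the summation that led to (12) gives $G(q)\le(1+\varepsilon)(n-1)T_k$. This bound also holds at $k=0$. By convexity, each cooling step lowers $f$ by at most $\varepsilon T_0\,G(q)$. We check below that every move raises $f$. Since $f_{T_0}(0)=(n-1)T_0^2$, the final codebook satisfies

$$f_0(c)\ge(n-1)T_0^2\Big(1-\frac{(1+\varepsilon)^2}2\Big)\ge(1-3\varepsilon)\frac{\mu_n^2}{2(n-1)} .$$

The quantizer of step 4 has $D\ge f_0(c)$, because $\frac12|z|^2\ge c\cdot z-\frac12|c|^2$ for every matrix $z$. After the rescaling, $s\le1/(1-\varepsilon)$. Lemma 3 now gives the stated ratio.

It remains to count the moves. The third derivatives of $\psi$ are bounded, since $\psi$ is a Gaussian convolution of a Lipschitz function. Also $|a_y|\le\sqrt{d/\varepsilon}\,\sigma_y$ and $T_k\ge\varepsilon T_0$. So the third derivative of $f_{T_k}$ in any unit direction is at most $\Theta$. By Taylor's theorem, each move gains at least $\varepsilon^3/(3\Theta^2)$. The quantity $f_T(c)-T\mu_n$ starts at zero, never decreases, and is at most $f_0(c)\le s^2/2\le1$. There are therefore at most $3\Theta^2/\varepsilon^3$ moves. ∎

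Each move needs one eigenvector and $O(|Y|)$ one-dimensional Gaussian integrals. Inverse polynomial accuracy suffices and changes only the constants. Thus, for convex quadratic distortion, annealing comes arbitrarily close to the ratio $\alpha_N$ in polynomial time.

## References

[1] A. E. Parker, T. Gedeon, and A. G. Dimitrov. Annealing and the rate distortion problem. *Advances in Neural Information Processing Systems* 15, 2002.

[2] K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 86(11):2210–2239, 1998.

[3] A. G. Dimitrov and J. P. Miller. Neural coding and decoding: communication channels and quantization. *Network: Computation in Neural Systems*, 12(4):441–472, 2001.

[4] N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. 37th Allerton Conference on Communication, Control, and Computing, 1999.

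[5] S. Agmon. The Information Bottleneck's ordinary differential equation: first-order root-tracking for the IB. arXiv:2306.09790, 2023.

[6] R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

[7] H. Mobahi and J. W. Fisher III. A theoretical analysis of optimization by Gaussian continuation. *AAAI*, 2015.

[8] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

[9] S. Khot and A. Naor. Approximate kernel clustering. *Mathematika*, 55:129–165, 2009.

[10] S. Khot and A. Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. *Random Structures and Algorithms*, 42:269–300, 2013. arXiv:0906.4816.

[11] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015. arXiv:1412.4413.

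[12] OpenAI. The Gaussian propeller bound in every dimension. Preprint, github.com/openai/math, 2026.

[13] S. Heilman. On the Propeller Conjecture. arXiv:2610.32158, 2026.

[14] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25:206–214, 1997.

[15] E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Annals of Mathematics*, 195:89–206, 2022.

[16] R. Eldan and A. Naor. Krivine diffusions attain the Goemans–Williamson approximation ratio. arXiv:1906.10615, 2019.

[17] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[18] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74:1021–1044, 2021.

[19] C. Delorme and S. Poljak. Laplacian eigenvalues and the maximum cut problem. *Mathematical Programming*, 62:557–574, 1993.

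[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] F. Bolley and C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Annales de la Faculté des Sciences de Toulouse*, 14:331–352, 2005.

[22] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 3:147–162, 1957.
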